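# Defeasible Modalities across the Modal Cube

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Defeasible modalities quantify over the most normal accessible worlds, where normality is given by a well-founded partial order. Britz and Varzinczak gave a sound and complete tableau calculus for them over the system K. We prove soundness and completeness, of both tableaux and Hilbert systems, for every fusion of the fifteen systems of the modal cube. The results cover the original language and an extension that expresses nested defeasible conditionals and entailment from finite knowledge bases. We also determine the complexity of satisfiability for both languages over every such fusion. Over K4, KD4 and S4, defeasible modalities make satisfiability EXPTIME-complete, and adding nested conditionals makes it EXPSPACE-complete.

## 1. INTRODUCTION AND MOTIVATION

In the preferential approach of Kraus, Lehmann and Magidor (KLM) [16], a conditional speaks about the most normal worlds that satisfy its premise. Britz and Varzinczak [6] applied the same idea to modal operators. Their defeasible box speaks about the most normal *accessible* worlds, and so expresses the usual effects of an action or the expectations of an agent. Their main theorem gives a sound and complete tableau calculus for arbitrary accessibility relations, that is, for multimodal K. They later added a conditional that can be nested, keeping the complexity within PSPACE [8].

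Most applications constrain accessibility. Consider an operator who monitors a plant. The actual situation is among those she considers possible, so it competes with them for normality. Or consider the possible futures of the plant. Accessibility is now transitive, so a single situation belongs to the future of many others, and one order has to select the normal futures of all of them. In both cases, choices of normal worlds that are independent over K come to depend on each other.

Three questions are left open in [6]: how to treat systems other than K, how to give a Hilbert-style axiomatization, and how to obtain a proof system and a decision procedure in the presence of KLM statements. We address all three for any finite number of modalities that share one preference order, each governed by any system of the modal cube.

- We extend the soundness and completeness theorem to all these combinations. The language includes the conditionals of [8], KLM statements, a preference modality and the universal modality (Theorem 1).
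- We axiomatize both this language and the original one by finitely many schemata. It was expected in [6, Section 4] that an axiomatization would need a preference modality. The validities of the original language turn out not to need it.
- We determine the complexity of both languages (Theorem 2). Over K4, KD4 and S4, whose classical satisfiability problems are in PSPACE, the language of [8] is EXPSPACE-complete.

Sections 2 and 3 fix the systems and the semantics. Section 4 gives the axioms and Section 5 an example. Sections 6 and 7 state the main results, and Sections 8 and 9 discuss earlier and future work. Proofs are collected in the Appendix.

## 2. MODAL LOGIC

We use standard modal terminology [2]. The *modal cube* consists of the extensions of K by any of the axioms D, T, B, 4 and 5. These correspond to seriality, reflexivity, symmetry, transitivity and the Euclidean property. We ascribe a property to a system when all its frames have it, and divide the fifteen systems into three families:

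- *plain*: K, KD, KT, KB, KDB, KTB;
- *deep*: K4, KD4, S4;
- *Euclidean*: K5, KD5, K45, KD45, KB5, S5.

The symmetric Euclidean systems, KB5 and S5, are transitive. In their frames every world that has a successor sees itself. For any Euclidean relation $R$,

$$y\in R(x)\ \text{ implies }\ R(x)\subseteq R(y)\ \text{ and }\ R(z)=R(y)\text{ for all }z\in R(y). \tag{1}$$

If $R$ is also transitive, then $y\in R(x)$ implies $R(y)=R(x)$.

Throughout, $L_1,\dots,L_n$, with $n\ge1$, are fixed systems of the cube. They need not be the same.

## 3. MODAL PREFERENTIAL SEMANTICS

**Definition 1.** *A* preferential model *is a tuple $\langle W,R_1,\dots,R_n,V,\prec\rangle$ in which each $\langle W,R_i\rangle$ is an $L_i$-frame, $V$ is a valuation, and $\prec$ is a well-founded strict partial order on $W$.*

These are the models of [6], with frame conditions added. Lower worlds are more normal. The language $\mathcal L^+$, over countably many atoms, is given by

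$$\alpha::=p\mid\bot\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box_i\alpha\mid\widetilde\Box_i\alpha\mid\blacksquare\alpha\mid\mathsf U\alpha .$$

At a world $w$, the four modal formulae say that $\alpha$ holds throughout, respectively,

$$R_i(w),\qquad \min\nolimits_\prec R_i(w),\qquad \{v\mid v\prec w\},\qquad W.$$

The duals of the first three operators are $\Diamond_i$, $\widetilde\Diamond_i$ and $\blacklozenge$. A formula is *satisfiable* if it holds at some world of some preferential model.

The fragment without $\blacksquare$ and $\mathsf U$ is the language $\widetilde{\mathcal L}$ of [6]. The conditional of [8] (see also [18, Section 2]) and KLM statements are definable:

$$\alpha\leadsto\beta:=(\alpha\wedge\blacksquare\neg\alpha)\to\beta,\qquad\quad \alpha\mathrel{|\!\sim}\beta:=\mathsf U(\alpha\leadsto\beta).$$

We write $\widetilde{\mathcal L}^{\leadsto}$ for $\widetilde{\mathcal L}$ extended with $\leadsto$. The formula $\neg(\alpha\leadsto\bot)$ holds exactly at the minimal $\alpha$-worlds, and thus expresses typicality [3]. A finite knowledge base $\mathcal K$ globally entails $\alpha$ exactly when $\mathsf U\bigwedge\mathcal K\wedge\neg\alpha$ is unsatisfiable.

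## 4. AXIOMS FOR PREFERENCE-BASED MODALITIES

Suppose we forget the order and keep only the sets $S_i(w)=\min_\prec R_i(w)$. The following table lists schemata, together with their frame conditions when $\widetilde\Box_i$ is read as the box of a relation $S_i$. The index $i$ is omitted.

| | Applies to | Schema | Condition |
|---|---|---|---|
| F1 | all systems | $\Box\alpha\to\widetilde\Box\alpha$ | $S\subseteq R$ |
| F2 | all systems | $\widetilde\Box\bot\to\Box\bot$ | $R(x)\ne\emptyset\Rightarrow S(x)\neq\emptyset$ |
| F3 | S4 | $\widetilde\Box(\widetilde\Box\alpha\to\alpha)$ | $xSy\Rightarrow ySy$ |
| F4 | Euclidean systems | $\Box(\widetilde\Box\alpha\to\Box\widetilde\Box\alpha)$ | $xRyRz\Rightarrow S(z)\subseteq S(y)$ |
| F5 | transitive Euclidean systems | $\widetilde\Box\alpha\to\Box\widetilde\Box\alpha$ and $\Diamond\widetilde\Box\alpha\to\widetilde\Box\alpha$ | $xRy\Rightarrow S(x)=S(y)$ |

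**Definition 2.** *A* selection model *is a Kripke model with relations $R_i$ and $S_i$, interpreting $\Box_i$ and $\widetilde\Box_i$, such that each $R_i$ gives an $L_i$-frame and the conditions that apply to $L_i$ hold.*

**Definition 3.** *$\mathsf H$ is the normal multimodal logic in $\widetilde{\mathcal L}$ axiomatized, for each $i$, by the axioms of $L_i$ for $\Box_i$ and the schemata that apply to $L_i$. The normal multimodal logic $\mathsf H^+$ in $\mathcal L^+$ has, in addition:*

- *the S5 axioms for $\mathsf U$, together with $\mathsf U\alpha\to\Box_i\alpha$ and $\mathsf U\alpha\to\blacksquare\alpha$;*
- *Löb's axiom $\blacksquare(\blacksquare\alpha\to\alpha)\to\blacksquare\alpha$;*
- *the* bridge axioms *$\widetilde\Box_i\alpha\to\Box_i(\alpha\vee\blacklozenge\alpha)$.*

**Lemma 1.** *Setting $S_i(w)=\min_\prec R_i(w)$ turns a preferential model into a selection model. Both $\mathsf H$ and $\mathsf H^+$ are sound for preferential models.*

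PROOF. In Appendix A.1. □

## 5. AN EPISTEMIC EXAMPLE

Let two operators monitor a plant, with $L_1=L_2=\mathrm{S5}$, and let $p$ say that the plant is safe. The formula

$$\delta=\widetilde\Box_1p\wedge\widetilde\Box_2\neg p$$

says that their expectations conflict. Take two worlds, exactly one of which satisfies $p$, and let $R_1$ and $R_2$ be universal. Let $S_1$ always select the $p$-world and $S_2$ the other one. In this selection model $\delta$ holds everywhere. Theorem 1 will therefore give preferential models in which $\delta$ is mutual knowledge to any prescribed finite depth.

Nevertheless, $\mathsf U\delta$ is unsatisfiable. A minimal world of the whole model is minimal among its own successors for both operators, and would satisfy both $p$ and $\neg p$. This is an agreement phenomenon of the kind studied in [10]. A calculus for knowledge bases must thus keep track of which worlds are forced to lie below which others. Our tableaux do so through the order in which they list their states.

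## 6. TABLEAU SYSTEM

As in [13, 19], a tableau is a syntactic certificate of satisfiability. Fix $\varphi\in\mathcal L^+$, let $\Sigma$ be its set of subformulae, and put $m=|\Sigma|$.

**Definition 4.** *A* state *is a map from a subformula-closed subset of $\Sigma$ to $\{0,1\}$ that respects the truth tables of $\bot$, $\neg$ and $\wedge$. It* accepts *the formulae mapped to 1 and* rejects *those mapped to 0. It is* total *if its domain is $\Sigma$. We write $u\lhd t$ if $u$ accepts both $\beta$ and $\blacksquare\beta$ whenever $t$ accepts $\blacksquare\beta$.*

The relation $\lhd$ is transitive. If $\blacksquare$ does not occur in $\varphi$, it holds between any two states.

The next three definitions are relative to an index $i$. Put

$$t^\Box=\{\beta\mid t\text{ accepts }\Box_i\beta\},\qquad t^\sim=\{\beta\mid t\text{ accepts }\widetilde\Box_i\beta\}.$$

A state accepts a set if it accepts all its members. A state $t$ is *settled* if it accepts $t^\sim$.

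**Definition 5.** *A pair $(A,B)$ of sets of states, with $B\subseteq A$,* fits *$t$ if:*

- *(a) all members of $A$ accept $t^\Box$, and whenever $t$ rejects $\Box_i\beta$, some member of $A$ rejects $\beta$;*
- *(b) all members of $B$ accept $t^\sim$, and whenever $t$ rejects $\widetilde\Box_i\beta$, some member of $B$ rejects $\beta$;*
- *(c) for each $u\in A\setminus B$ there is $v\in B$ with $v\lhd u$;*
- *(d) $A\neq\emptyset$ if $L_i$ is serial.*

Here $A$ describes the accessible worlds and $B$ the normal ones.

Symmetry and transitivity each need a further notion. Under symmetry, a successor $y$ of $x$ sees $x$. If $x$ is not normal for $y$, then $y$ needs a successor below $x$. That successor sees $y$, and the problem repeats. Under transitivity, condition (c) has to hold for all descendants.

**Definition 6.** *A* zigzag *from $(t,u)$ is a sequence of states $z_0=t,\ z_1=u,\ z_2,\dots,z_k$, with $k\ge1$, such that:*

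- *$z_{j+1}$ accepts $z_j^\Box$ and $z_j$ accepts $z_{j+1}^\Box$, for $0\le j<k$;*
- *$z_{j+1}$ accepts $z_j^\sim$ and $z_{j+1}\lhd z_{j-1}$, for $0<j<k$;*
- *$z_{k-1}$ accepts $z_k^\sim$.*

*By induction on its size, a set $C$ of states is* hereditary *if each $v\in C$ is fitted by a pair $(C',D')$ in which $C'$ is either $C$ or a hereditary proper subset of $C$. If $L_i=\mathrm{S4}$, we also require that $v\in C'$ and that all members of $D'$ be settled.*

**Definition 7.** *An $i$-*expansion *of $t$ is a pair $(A,B)$ that fits $t$, with the following further data and conditions.*

- *(E1) If $L_i$ is reflexive, or if $L_i=\mathrm{KB5}$ and $A\ne\emptyset$, then $t$ accepts $t^\Box$, and a* guard *$s\in B$ is given with $s=t$ or $s\lhd t$.*
- *(E2) If $L_i$ is symmetric, then $t$ accepts $u^\Box$ for all $u\in A$. If it is also plain, a zigzag from $(t,u)$ is given for each $u\in A$.*
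- *(E3) If $L_i$ is Euclidean, a pair $(A',B')$ is given that fits every member of $A'$, with $A\subseteq A'$. If $L_i$ is also transitive, then $(A',B')=(A,B)$.*
- *(E4) If $L_i$ is deep, then $A$ is hereditary. If $L_i=\mathrm{S4}$, all members of $B$ are settled.*

*The expansion* uses *the members of $A$ and $A'$ and the zigzag terms $z_j$ with $j\geq1$. Its* prerequisites *are the guard, if it differs from $t$, and the terms $z_2,z_4,\dots$ of its zigzags.*

**Definition 8.** *A* tableau *for $\varphi$ is a list of distinct states such that:*

- *(T1) some listed state accepts $\varphi$;*
- *(T2) for every $i$, each listed $t$ has an $i$-expansion that uses only listed states and whose prerequisites precede $t$;*
- *(T3) if a listed $t$ rejects $\blacksquare\beta$, then some $u\lhd t$ that precedes $t$ rejects $\beta$;*
- *(T4) if a listed state accepts $\mathsf U\beta$, all listed states accept $\beta$; if a listed state rejects $\mathsf U\beta$, some listed state rejects $\beta$.*

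For instance, the formula $\mathsf U\delta$ of Section 5 has no tableau. The first state would be its own guard for both indices, and would accept both $p$ and $\neg p$.

**Lemma 2.** *If $\varphi$ has a tableau, then $\varphi$ is satisfiable.*

PROOF. In Appendix A.2. □

**Lemma 3.** *If $\varphi\in\widetilde{\mathcal L}$ holds somewhere in a selection model, then $\varphi$ has a tableau.*

**Lemma 4.** *If $\varphi$ is $\mathsf H^+$-consistent, then $\varphi$ has a tableau of total states.*

PROOF. Both lemmas are proved in Appendix A.3. □

Together, these lemmas yield our main result.

**Theorem 1.** *Let $L_1,\dots,L_n$ be any systems of the modal cube, and let $\varphi\in\mathcal L^+$. The following are equivalent:*

1. *$\varphi$ is satisfiable in a preferential model;*
2. *$\varphi$ has a tableau;*
3. *$\varphi$ is $\mathsf H^+$-consistent.*

*If $\varphi\in\widetilde{\mathcal L}$, they are also equivalent to each of:*

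4. *$\varphi$ is $\mathsf H$-consistent;*
5. *$\varphi$ holds somewhere in a selection model.*

*In particular, $\mathsf H$ and $\mathsf H^+$ prove exactly the valid formulae of their languages.*

PROOF. In Appendix A.4. □

The soundness proof for $\mathsf H$ treats each index separately. Hence $\mathsf H$ is also sound and complete when each modality has its own preference order, a variant proposed in [6, Section 9].

Over K, the calculus of [6] reads a finite model off an open branch. For deep systems this is impossible.

**Proposition 1.** *If $L_i$ is deep, then $\Diamond_i\top\wedge\Box_i(\Diamond_i\widetilde\Box_ip\wedge\Diamond_i\neg\widetilde\Box_ip)$ is satisfiable, but not in a finite preferential model.*

PROOF. In Appendix A.4. □

## 7. COMPLEXITY OF DEFEASIBLE REASONING

The existence of a tableau can be decided by eliminating states. The resulting procedures are optimal, once they are supplemented by simpler ones for the easier cases.

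**Theorem 2.** *For fixed systems $L_1,\dots,L_n$ of the modal cube, satisfiability is complete for the following classes.*

| | $\widetilde{\mathcal L}$ | $\mathcal L^+$ |
|---|---|---|
| some $L_i$ is K4, KD4 or S4 | EXPTIME | EXPSPACE |
| $n=1$ and $L_1$ is Euclidean | NP | EXPTIME |
| all other cases | PSPACE | EXPTIME |

*In the first row, satisfiability is EXPSPACE-complete already for $\widetilde{\mathcal L}^{\leadsto}$. In every row, satisfiability of formulae without $\blacksquare$ is in EXPTIME, and hence so is global entailment from finite knowledge bases in $\widetilde{\mathcal L}$.*

PROOF. In Appendices A.5 and A.6. □

The upper bounds depend on the number of distinct subformulae, so they are unaffected by unfolding $\leadsto$ and $\mathrel{|\!\sim}$.

The two increases in the first row have different causes. A transitive $\Box_i$ imposes a theory along all $\widetilde\Box_i$-paths, which gives EXPTIME-hardness. With conditionals, a world can also forbid one out of exponentially many bit patterns among its descendants. These prohibitions accumulate along a path and act as an exponentially large memory.

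## 8. DISCUSSION AND RELATED WORK

The closest results are the calculi of Britz and Varzinczak [6, 8] over K. The validity of F1 and F2 was observed in [6]. Section 7 of that paper conjectures a proof system for KLM statements, to be obtained by combining its tableaux with those of Giordano et al. [12]. Theorem 1 supplies a proof system, and Theorem 2 the desired decision procedure. Like [12], we work in a language with a Gödel–Löb preference modality, so ours is not a calculus of KLM statements alone. The modal treatment of normality also appears in Boutilier's work [4].

Britz et al. [5] give a tableau for TBox entailment with preferential role restrictions in $\mathcal{ALC}$, whose roles are unconstrained. The defeasible version of $\mathcal{SROIQ}$ in [7] has rich role axioms, but it orders *pairs* of objects, which is a different semantics. Leisegang, Meyer and Varzinczak [18] give a PSPACE tableau for defeasible standpoint modalities, whose accessible sets do not depend on the current world. They also treat sets of minimal worlds as additional standpoints, which is close to the idea of a selection model. In the plausibility models of Baltag and Smets [1], accessibility is induced by preference, and F5 expresses the familiar introspection of belief.

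Several of our tools have earlier sources. Elimination of states is due to Pratt [19]. Using many copies of a state is standard in preferential semantics [16], and combining separately built frames is standard for fusions [15]. Demri [11] studies EXPTIME-hardness caused by a transitive modality that includes another. An EXPSPACE phenomenon analogous to ours occurs for one-way transitive guards in two-variable logic [14]. The main work here is to realize all the selections by one transitive, well-founded order, and to control the descent forced by reflexivity and symmetry.

## 9. CONCLUSION AND FUTURE WORK

We have given sound and complete tableaux and axiom systems for defeasible modalities over all fusions of the modal cube, with tight complexity bounds for $\widetilde{\mathcal L}$ and $\mathcal L^+$.

We have not treated ranked preference orders or infinite knowledge bases. For the intermediate language $\widetilde{\mathcal L}^{\leadsto}$ without a deep system, we obtain only an EXPTIME upper bound. It remains to determine which of these cases lie in PSPACE, as K does [8].

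## 10. REFERENCES

[1] A. Baltag and S. Smets. A qualitative theory of dynamic interactive belief revision. In *Logic and the Foundations of Game and Decision Theory (LOFT7)*. Amsterdam University Press, 2008.

[2] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[3] R. Booth, T. Meyer, and I. Varzinczak. PTL: A propositional typicality logic. In *Proc. JELIA*, pages 107–119, 2012.

[4] C. Boutilier. Conditional logics of normality: A modal approach. *Artificial Intelligence*, 68(1):87–154, 1994.

[5] K. Britz, G. Casini, T. Meyer, and I. Varzinczak. Preferential role restrictions. In *Proc. International Workshop on Description Logics*, 2013.

[6] K. Britz and I. Varzinczak. Defeasible modalities. In *Proc. TARK*, 2013. arXiv:1310.6409.

[7] K. Britz and I. Varzinczak. Towards defeasible $\mathcal{SROIQ}$. In *Proc. International Workshop on Description Logics*, CEUR 1879, 2017.

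[8] K. Britz and I. Varzinczak. From KLM-style conditionals to defeasible modalities, and back. *Journal of Applied Non-Classical Logics*, 28(1):92–121, 2018.

[9] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[10] C. Dégremont and O. Roy. Agreement theorems in dynamic-epistemic logic. *Journal of Philosophical Logic*, 41, 2012.

[11] S. Demri. Complexity of simple dependent bimodal logics. In *Proc. TABLEAUX*, 2000.

[12] L. Giordano, V. Gliozzi, N. Olivetti, and G. Pozzato. Analytic tableaux calculi for KLM logics of nonmonotonic reasoning. *ACM Transactions on Computational Logic*, 10(3), 2009.

[13] J. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence*, 54:319–379, 1992.

[14] E. Kieroński. On the complexity of the two-variable guarded fragment with transitive guards. *Information and Computation*, 204, 2006.

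[15] M. Kracht and F. Wolter. Properties of independently axiomatizable bimodal logics. *Journal of Symbolic Logic*, 56(4):1469–1485, 1991.

[16] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44:167–207, 1990.

[17] R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing*, 6(3):467–480, 1977.

[18] N. Leisegang, T. Meyer, and I. Varzinczak. Extending defeasibility for propositional standpoint logics. arXiv:2507.10133, 2025.

[19] V. Pratt. Models of program logics. In *Proc. FOCS*, pages 115–122, 1979.

[20] E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.

# APPENDIX

## A. PROOFS OF MAIN RESULTS

We use Sahlqvist's theorem in the following form [2, Chapters 3 and 4]: the canonical frame of a normal logic that contains a Sahlqvist formula satisfies the first-order correspondent of that formula. All our axioms except Löb's are Sahlqvist formulae. When $i$ is fixed, we omit it.

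### A.1 Proof of Lemma 1

Since $\prec$ is transitive and well-founded, each member of $R(x)$ is either minimal in $R(x)$ or above a minimal member. This gives F2 and the bridge axiom. F1 is immediate.

For F3, let $y$ be minimal in $R(x)$. Since $y\in R(y)\subseteq R(x)$, it is minimal in $R(y)$. F4 and F5 follow from (1) and the remark after it, because worlds with the same successors have the same minimal successors. Löb's axiom is valid on transitive well-founded orders, and the remaining axioms and rules are standard. □

### A.2 Proof of Lemma 2

Let $t_1,\dots,t_r$ be a tableau, and fix the expansions required by (T2). Choose $N\ge1$ greater than the lengths of all their zigzags, and put $M=N(r+1)$.

A *label* is a triple $(t_j,a,c)$ with $a,c\in\mathbb N$ and $a\ge Nj$. Its components are its *state*, *level* and *colour*. Order the labels by

$$(t,a,c)<(t',a',c')\quad\text{iff}\quad t\lhd t',\ \ a<a'\ \text{ and }\ c>c'.$$

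This is a strict partial order, and it is well-founded because levels decrease. Every listed state is available at every level from $M-N$ upwards. If $t$ is available at level $a$, every state that precedes $t$ is available from level $a-N$ upwards. These two observations show that all triples used below are labels.

In a frame whose points carry labels, we compare points by their labels, and a point accepts or rejects what its state does. Call a point $x$ with state $t$ *correct* if:

- every member of $R(x)$ accepts $t^\Box$, and every minimal member accepts $t^\sim$;
- if $t$ rejects $\Box\beta$, some member of $R(x)$ rejects $\beta$;
- if $t$ rejects $\widetilde\Box\beta$, some minimal member of $R(x)$ rejects $\beta$.

**Lemma 5.** *For each $i$ and each label $\lambda$, there is a countable labelled $L_i$-frame in which $\lambda$ occurs and all points are correct.*

PROOF. In each case we start from a root labelled $\lambda$.

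**Plain systems.** We build a tree. Let $x$ have label $(t,a,c)$, and consider the chosen expansion $(A,B)$ of $t$. Give $x$:

- a *normal child* labelled $(u,M,c+2)$, for each $u\in B$;
- an *ordinary child* labelled $(u,M+1,c+1)$, for each $u\in A\setminus B$;
- a *guard child* labelled $(s,a-1,c+1)$, if there is a guard $s\neq t$.

If $L_i$ is symmetric, do the following for each normal or ordinary child $x_1$. Let $z_0,\dots,z_k$ be the zigzag for its state, and put $x_0=x$. Add new nodes $x_2,\dots,x_k$, where $x_j$ is a *path child* of $x_{j-1}$. The node $x_j$ has state $z_j$, level one less than that of $x_{j-2}$, and colour one more than that of $x_{j-1}$. Thus $x_j$ is below $x_{j-2}$.

Apply the same procedure to every new node. Let $R$ be the child relation, closed under reflexivity and symmetry as $L_i$ requires. By (d), this is an $L_i$-frame.

Consider $x$ as above. Its children accept $t^\Box$, by (a) and the definition of a zigzag. In the reflexive case so does $x$, by (E1). In the symmetric case so does its parent, by (E2) and the definition of a zigzag.

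Colours increase from parent to child, so the normal children of $x$ have the greatest colour in $R(x)$. They are therefore minimal in $R(x)$. Hence all the required rejecting points exist.

It remains to show that each member of $R(x)$ either accepts $t^\sim$ or is not minimal.

- Normal, guard and path children accept $t^\sim$.
- An ordinary child is above a normal child, by (c).
- If $x\in R(x)$, then either $t=s\in B$, or $x$ is above its guard child.
- Suppose that the parent of $x$ is in $R(x)$. If $x$ is a guard child, then $x\in R(x)$ and $x$ is below its parent. Otherwise $x$ is the node $x_j$, $j\geq1$, of a zigzag path. If $j=k$, its parent accepts $t^\sim$. If $j<k$, its parent is above $x_{j+1}\in R(x)$.

**Deep systems.** We build a tree in which each node also carries a pair $(A,B)$ that fits its state, with $A$ hereditary. The root carries its expansion. A node $x$ at depth $k$, with label $(t,a,c)$ and pair $(A,B)$, receives:

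- a normal child $(u,M+k,c')$, for each $u\in B$ and *each* $c'>c$;
- an ordinary child $(u,M+k+2,c+1)$, for each $u\in A\setminus B$.

If the expansion at the root has a guard $s\ne t$, the root also receives a guard child $(s,a-1,c+1)$. Each child carries a pair supplied by the heredity of $A$. The first component of that pair is a hereditary subset of $A$. Let $R$ be the proper descendant relation, made reflexive for S4. By (d), this is an $L_i$-frame.

All proper descendants of $x$ have states in $A$, and so accept $t^\Box$. In S4, $x$ accepts $t^\Box$ too: by (E1) at the root, and because $t\in A$ elsewhere.

A member of $R(x)$ with level below $M+k$ can only be $x$ itself or the guard child of $x$. Neither has colour above $c+1$. So the normal children are minimal in $R(x)$, and all the required rejecting points exist.

A proper descendant with state in $A\setminus B$ has level above $M+k$. By (c), it lies above a normal child of $x$ of sufficiently large colour. Hence all minimal members of $R(x)$ other than $x$ accept $t^\sim$.

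Finally, consider $x$ itself in S4. If it is a normal or guard child, its state is settled. If it is an ordinary child, its level is $M+k+1$ and $t\in A$, so the preceding argument applies. If it is the root, then either $t\in B$ or it is above its guard child.

**Euclidean systems.** Let $\lambda=(t,a,c)$, and take the expansion of $t$. If $A=\emptyset$, then $L_i$ is not serial, and one irreflexive point suffices. Otherwise add four sets of points, with these labels:

$$\begin{aligned}Z_0&:\ (u,M,c+4)\text{ for }u\in B', & Z_1&:\ (u,M+1,c+3)\text{ for }u\in A',\\ Z_2&:\ (u,M+2,c+2)\text{ for }u\in B,\quad & Z_3&:\ (u,M+3,c+1)\text{ for }u\in A.\end{aligned}$$

Let $Z$ be their union. The states occurring in $Z$ are those of $A'$. By the choice of colours and by (c), the states of its minimal points are exactly those of $B'$. The same holds for $Z_2\cup Z_3$, with $A$ and $B$.

Suppose that $L_i$ is not symmetric. Let every point of $Z$ see exactly $Z$. Let the root see $Z$ if $L_i$ is transitive, and $Z_2\cup Z_3$ otherwise. This is an $L_i$-frame, and all points are correct by (E3).

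Suppose that $L_i$ is symmetric, so that $(A',B')=(A,B)$. If the guard $s$ differs from $t$, add a point $(s,a-1,c+1)$. Take the universal relation. The states that occur form $A\cup\{t\}$, and those of the minimal points form $B$. Correctness follows from (E1)–(E3). □

We now combine the frames. Let $\Lambda$ be the set of labels, put $W=\Lambda\times\mathbb N$, and define $(\lambda,k)\prec(\lambda',k')$ iff $\lambda<\lambda'$.

For each $i$, take the disjoint union, over all $\lambda$, of countably infinitely many copies of the frame from Lemma 5. This is an $L_i$-frame in which every label occurs countably infinitely often. It therefore has a label-preserving bijection onto $W$. Transport its relation along the bijection to obtain $R_i$. Since $\prec$ depends only on labels, every world is correct for every $i$. Make an atom true at the worlds that accept it.

By induction on $\beta\in\Sigma$, a world that accepts $\beta$ satisfies it, and a world that rejects $\beta$ falsifies it. The Boolean cases follow from Definition 4, and those of $\Box_i$ and $\widetilde\Box_i$ from correctness. The case of $\mathsf U$ follows from (T4). If a world accepts $\blacksquare\beta$, all lower worlds accept $\beta$, by the definition of $\lhd$. If a world labelled $(t,a,c)$ rejects $\blacksquare\beta$, then (T3) gives a lower label $(u,a-1,c+1)$ whose state rejects $\beta$.

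By (T1), $\varphi$ is satisfiable. □

### A.3 Proofs of Lemmas 3 and 4

Consider a selection model, possibly with further relations that interpret $\blacksquare$ and $\mathsf U$. For subformula-closed $\Delta\subseteq\Sigma$, let $\mathrm{tp}_\Delta(x)$ be the state recording the truth values of the formulae of $\Delta$ at $x$.

**Lemma 6.** *Fix $i$. Let $\Delta'\subseteq\Delta$ be subformula-closed, with $\beta\in\Delta'$ whenever $\Box\beta$ or $\widetilde\Box\beta$ is in $\Delta$. Put $A_y=\mathrm{tp}_{\Delta'}[R(y)]$ and $B_y=\mathrm{tp}_{\Delta'}[S(y)]$, and suppose that all these pairs satisfy (c). Then $(A_x,B_x)$ meets all requirements on an expansion of $\mathrm{tp}_\Delta(x)$, except possibly the existence of the guard and the zigzags. Only states of the form $\mathrm{tp}_{\Delta'}(y)$ are used.*

PROOF. By the truth conditions, $(A_y,B_y)$ fits both $\mathrm{tp}_\Delta(y)$ and $\mathrm{tp}_{\Delta'}(y)$. The acceptance condition of (E1) holds because $x\in R(x)$ in that case. That of (E2) holds by symmetry.

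For (E3), take empty sets if $R(x)=\emptyset$. Otherwise take $(A_y,B_y)$ for some $y\in R(x)$. By (1), and by F4 applied in both directions, every $z\in R(y)$ has $R(z)=R(y)$ and $S(z)=S(y)$. So this pair fits all members of $A_y$, and $A_x\subseteq A_y$. In the transitive case it equals $(A_x,B_x)$, by F5.

For (E4), $y\in R(x)$ implies $A_y\subseteq A_x$. Hence $A_x$ is hereditary, by induction on its size. The extra conditions for S4 follow from reflexivity and F3. □

**Proof of Lemma 3.** Let $\Sigma_d$ consist of the formulae in $\Sigma$ of modal depth at most $d$, and write $\mathrm{tp}_d$ for $\mathrm{tp}_{\Sigma_d}$. List all states $\mathrm{tp}_d(x)$ of the given model by increasing $d$, up to the depth of $\varphi$. Then (T1) holds, and (T3) and (T4) are vacuous.

A state $t$ with domain $\Sigma_0$ has a trivial expansion without prerequisites: all sets are $\{t\}$, the guard is $t$, and the zigzag is $(t,t)$.

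For $t=\mathrm{tp}_d(x)$ with $d>0$, apply Lemma 6 to $\Sigma_{d-1}\subseteq\Sigma_d$. Since $\lhd$ holds between any two states, (c) follows from F2, and any member of $B_x$ can serve as the guard.

If zigzags are needed, let $x_0=x$ and $x_1\in R(x)$. For $1\le j<d$ choose $x_{j+1}\in S(x_j)$, which is possible by symmetry and F2. The states $z_j=\mathrm{tp}_{d-j}(x_j)$, $0\le j\le d$, form a zigzag, its last condition holding because $z_d^\sim=\emptyset$.

All states used have smaller domains than $t$, so (T2) holds. □

**Proof of Lemma 4.** In the canonical model of $\mathsf H^+$, take the $\mathsf U$-equivalence class $W$ of a world containing $\varphi$. It is a generated submodel and a selection model, and $\mathsf U$ is universal on it.

Write $y\prec x$ if $y$ is a canonical $\blacksquare$-successor of $x$, and call $y$ a *predecessor* of $x$. This relation is transitive, since Löb's axiom yields $\blacksquare\alpha\to\blacksquare\blacksquare\alpha$. It need not be well-founded, but it has the following two properties.

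- **(P1)** If $y\in R_i(x)\setminus S_i(x)$, then some $z\in S_i(x)$ has $z\prec y$. This is the correspondent of the bridge axiom.
- **(P2)** Every non-empty subset of $W$ defined by a formula has a member with no predecessor in that subset. This follows from Löb's axiom in the form $\blacklozenge\alpha\to\blacklozenge(\alpha\wedge\blacksquare\neg\alpha)$.

Write $\mathrm{tp}$ for $\mathrm{tp}_\Sigma$, and put $T=\mathrm{tp}[W]$. Note that $y\prec x$ implies $\mathrm{tp}(y)\lhd\mathrm{tp}(x)$. Having state $t$ is defined by a formula $\chi_t$.

We list $T$ as follows. Let $Y\ne T$ be the set listed so far. By (P2), choose a world $w$ whose state is outside $Y$ and all of whose predecessors have states in $Y$. Append $\mathrm{tp}(w)$. The finished list satisfies (T1), (T3) and (T4).

For (T2), fix $w$, $Y$ and $i$. By (P1), Lemma 6 applies with $\Delta'=\Delta=\Sigma$. If a guard is needed, then $w\in R(w)$. By (P1), $S(w)$ contains either $w$ or a predecessor of $w$. The state of that world is a suitable guard.

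It remains to find zigzags when $R$ is symmetric. Call a pair of states in $T$ *good* if it has a zigzag within $T$ whose terms $z_2,z_4,\dots$ lie in $Y$. We claim that

$$\blacksquare\bigvee_{v\in Y}\chi_v\ \wedge\bigvee_{(t,u)\text{ not good}}(\chi_t\wedge\Diamond\chi_u) \tag{2}$$

holds nowhere in $W$. Suppose otherwise. By (P2), choose $x_0$ that satisfies (2) while none of its predecessors does. Choose $x_1\in R(x_0)$ such that $(\mathrm{tp}(x_0),\mathrm{tp}(x_1))$ is not good.

By symmetry, $x_0\in R(x_1)$. If $x_0\in S(x_1)$, the two states already form a zigzag, which is impossible. So (P1) gives $x_2\in S(x_1)$ with $x_2\prec x_0$, and therefore $\mathrm{tp}(x_2)\in Y$. If $x_1\in S(x_2)$, the three states form a zigzag of the required kind, which is again impossible. So there is $x_3\in S(x_2)$ with $x_3\prec x_1$.

By transitivity, $x_2$ satisfies the first conjunct of (2). It does not satisfy (2), so $(\mathrm{tp}(x_2),\mathrm{tp}(x_3))$ is good. Prefixing $\mathrm{tp}(x_0),\mathrm{tp}(x_1)$ to its zigzag shows that the original pair is good. This contradiction proves the claim.

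Since $w$ satisfies the first conjunct of (2), the pair $(\mathrm{tp}(w),u)$ is good for every $u\in A_w$. This supplies the zigzags. □

### A.4 Proofs of Theorem 1 and Proposition 1

**Theorem 1.** Lemmas 1, 4 and 2 give $1\Rightarrow3\Rightarrow2\Rightarrow1$. For $\varphi\in\widetilde{\mathcal L}$, Lemma 1 gives $1\Rightarrow4$. By Sahlqvist's theorem the canonical model of $\mathsf H$ is a selection model, so $4\Rightarrow5$. Lemma 3 gives $5\Rightarrow2$. □

**Proposition 1.** Take two worlds, exactly one of which satisfies $p$. Let $R_i$ be universal, and let every other relation, including $S_i$, be the identity. This selection model satisfies the formula, so Theorem 1 applies.

Now suppose that the formula holds at $w$ in a finite preferential model. Choose $v\in R_i(w)$ with $|R_i(v)|$ least. By transitivity, all $u\in R_i(v)$ have $R_i(u)=R_i(v)$. They therefore agree on $\widetilde\Box_ip$, which contradicts the formula. □

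### A.5 Proof of Theorem 2: Upper Bounds

**Small expansions.** In a plain or Euclidean expansion, the sets can be cut down to $O(m)$ members without adding prerequisites. From $(A,B)$ retain:

- the guard, if there is one, and one member of $A$ if $A\ne\emptyset$;
- for each $\beta\in\Sigma$, one member of $A$ and one of $B$ that reject $\beta$, where these exist;
- for each retained state outside $B$, one member of $B$ as required by (c).

Restrict $A$ and $B$ to the retained states. Treat $(A',B')$ likewise, retaining the new $A$ as well. In the transitive case use the same restriction for both pairs. All conditions are preserved.

**Elimination.** Try each assignment of truth values to the formulae $\mathsf U\beta\in\Sigma$. Start with the set $T$ of total states that agree with it and accept $\beta$ whenever $\mathsf U\beta$ is assigned true.

One round builds a list, starting from the empty one. As long as possible, append an unlisted $t\in T$ that satisfies (T3) and has, for each $i$, an expansion within $T$ whose prerequisites are already listed. Then replace $T$ by the listed set. Repeat until $T$ is unchanged, and accept if the final list satisfies (T1) and (T4).

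An accepted list is a tableau. Conversely, let $\varphi$ be satisfiable, and take the tableau built in Lemma 4. Its states agree on one assignment. If they all belong to $T$ at the start of a round, induction along the tableau shows that they are all listed in that round. Hence they survive, and the procedure accepts.

There are $2^{O(m)}$ tests for the existence of an expansion. For plain and Euclidean systems, enumerate the $2^{O(m^2)}$ choices of small sets. The existence of a zigzag is a reachability problem on pairs of consecutive states together with a parity bit. This gives EXPTIME when no system is deep.

For a deep system, enumerate pairs of subsets of $T$ and test heredity by its recursive definition. The recursion has depth at most $|T|$, and each call needs space polynomial in $|T|$ and $m$. This gives EXPSPACE in general.

**Formulae without $\blacksquare$.** For a deep index we use a simpler test. For $t\in T$, let $C_t$ consist of the states in $T$ that accept both $\beta$ and $\Box\beta$ whenever $t$ accepts $\Box\beta$. Let $D_t$ consist of the members of $C_t$ that accept $t^\sim$ and, for S4, are settled. If $D_t=\emptyset$, replace $C_t$ by $\emptyset$.

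Test whether $(C_t,D_t)$ fits $t$. For S4, also test that $t\in C_t$ and that $D_t$ contains $t$ or an already listed state.

The states of the tableau from Lemma 4 still survive. Indeed, for $t=\mathrm{tp}(w)$ we have $A_w\subseteq C_t$ and $B_w\subseteq D_t$, while (c) holds because $\lhd$ relates any two states. Conversely, at termination every state passes the test, and $u\in C_t$ implies $C_u\subseteq C_t$. So all the sets $C_t$ are hereditary, by induction on size, and an accepted list is a tableau. This gives EXPTIME.

**$\widetilde{\mathcal L}$ without deep systems.** Call a state with domain $\Sigma_d$ *viable* if $d=0$, or if for each $i$ it has a small expansion whose zigzags have $k\le d$ and which uses only viable states with domains $\Sigma_e$, $e<d$.

By the proof of Lemma 3, every state $\mathrm{tp}_d(x)$ of a selection model is viable. Conversely, the viable states, listed by increasing $d$, satisfy (T2). Thus $\varphi$ is satisfiable exactly when a viable state accepts it. These expansions have polynomial size, and the recursion has depth at most $m$. A depth-first search therefore runs in PSPACE.

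**$\widetilde{\mathcal L}$ with one Euclidean system.** Let $\varphi$ hold at $x$ in a selection model. If $R(x)=\emptyset$, keep only $x$. Otherwise choose $y\in R(x)$, and keep $x$ and $y$. For each of these two worlds, also keep one $S$-successor and a witness for each modal formula of $\Sigma$ that is false there.

All kept worlds other than $x$ lie in $R(y)$, where $R(\cdot)$ and $S(\cdot)$ are constant. The restriction is therefore a selection model, and by induction it preserves the truth values of $\Sigma$. It has $O(m)$ worlds, so Theorem 1 gives membership in NP. □

### A.6 Proof of Theorem 2: Lower Bounds

NP-hardness is inherited from propositional logic. We use three further facts.

- Satisfiability in K is PSPACE-hard [17].
- Given K-formulae $\psi$ and $\eta$, it is EXPTIME-hard to decide whether some Kripke model satisfies $\psi$ somewhere and $\eta$ everywhere [20].
- EXPSPACE equals alternating exponential time [9].

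By unravelling, the models in the first two problems may be taken to be trees, with the designated formula true at the root. In the models below, unspecified relations $R_j$ and $S_j$ are the identity, which meets all frame conditions. An unspecified preference order is empty.

**Encoding trees.** Mark the nodes of a tree with fresh atoms $c_0,c_1,c_2$ according to their depth modulo 3. Indices of these atoms are read modulo 3. We use four operators $\boxplus$, each with its own structure on the tree.

1. If $L_1$ is plain, let $\boxplus=\Box_1$. Take for $R_1$ the reflexive symmetric closure of the child relation.
2. If $n\geq2$, let $\boxplus=\Box_1\Box_2$. Add an unmarked point for each edge. Let $R_1$ be the equivalence relation that groups each node with its outgoing edges, and $R_2$ the one that groups each edge with its target.
3. If $L_i$ is deep, let $\boxplus=\widetilde\Box_i$. Take the selection model in which $S_i$ is the reflexive closure of the child relation and $R_i$ is the transitive closure of $S_i$.
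4. For arbitrary systems, let $\boxplus=\blacksquare\Box_1$. Add an unmarked point for each edge and put it $\prec$-below its source. Let $R_1$ be the equivalence relation that groups each edge with its target.

In each case, at a node marked $c_j$, the formula $\boxplus(c_{j+1}\to\alpha)$ says that $\alpha$ holds at all children.

**PSPACE-hardness.** Use case 1 or 2. In a K-formula $\psi$, replace each box that is nested inside $k$ other boxes by $\boxplus(c_{k+1}\to\cdot)$. A tree model of $\psi$ gives a model of the translation.

Conversely, let the translation hold at $w$. Form a Kripke model on pairs $(x,k)$, with the atoms of $x$. Put an edge from $(x,k)$ to $(y,k+1)$ whenever $y$ is a $\boxplus$-successor of $x$ satisfying $c_{k+1}$. By induction, $\psi$ holds at $(w,0)$.

**EXPTIME-hardness.** Take an atom $q_\beta$ for each subformula $\beta$ of $\psi$ or $\eta$. Let $\theta$ say that at most one $c_j$ holds, and that where $c_j$ holds:

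- $q_\eta$ is true, and the atoms $q_\beta$ respect the Boolean truth tables;
- $q_{\Box\beta}\leftrightarrow\boxplus(c_{j+1}\to q_\beta)$, for each subformula $\Box\beta$.

In case 3 use the $\widetilde{\mathcal L}$-formula $c_0\wedge q_\psi\wedge\theta\wedge\Box_i\theta$. In case 4 use $c_0\wedge q_\psi\wedge\mathsf U\theta$. A tree model for $\psi,\eta$ makes the formula satisfiable, through Theorem 1 in case 3.

Conversely, let the formula hold at $w$. Keep the marked worlds, restricted in case 3 to $\{w\}\cup R_i(w)$. Join each $c_j$-world to its $\boxplus$-successors marked $c_{j+1}$, and interpret each atom $p$ as $q_p$. By induction, $\beta$ holds in this Kripke model exactly where $q_\beta$ did. So $\eta$ holds everywhere and $\psi$ holds at $w$.

**EXPSPACE-hardness.** Let $L_i$ be deep. Fix a one-tape alternating machine that decides an EXPSPACE-complete language in exponential time. We may assume that existential and universal steps alternate, that each configuration has two possibly equal successors, and that halting configurations repeat.

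For a given input, choose $E=2^e$, with $e$ polynomial in the input length, such that time and space are less than $E-1$. Write a computation as $E$ blocks of $E$ letters over a fixed alphabet $\Gamma$, whose size we take to be a power of two. Each block is a configuration followed by a bit that selects the next move.

The letter at position $a$ is either such a bit, or is determined by the input, by $a$, and by the letters at four positions $f_1(a),\dots,f_4(a)$. These are three neighbouring cells and the bit of the previous block. Unneeded values are set to 0, so that $f_k(a)<a$ for $a>0$. Positions have $2e$ bits. The local rule and the relations $b=a+1$ and $b=f_k(a)$ have Boolean formulae of polynomial size. The input is accepted exactly when the player who chooses the existential bits can avoid the rejecting state.

For a position $a$, let $\bar a$ be the set of pairs $(b,v)$ such that bit $b$ of $a$ is $v$. With a new symbol $*$, put

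$$I(a,\sigma)=\{*\}\cup\bar a\cup\{\sigma\},\qquad J(a,\sigma)=\{*\}\cup\bar a\cup(\Gamma\setminus\{\sigma\}).$$

Then

$$I(a,\sigma)\subseteq J(a',\sigma')\quad\text{iff}\quad a=a'\text{ and }\sigma\ne\sigma'. \tag{3}$$

Take an atom $g_j$ for each of the polynomially many possible members $j$ of these sets. Take atoms $\mathsf m_0,\mathsf m_1$ for *main worlds* and $\mathsf r_1,\dots,\mathsf r_4$ for *probes*, and put $\mathsf r=\bigvee_k\mathsf r_k$. Further atoms form binary registers $a,a^+,a_1,\dots,a_4$ for positions and $\sigma,\sigma_1,\dots,\sigma_4$ for letters. For registers $x,y$ of equal length, let

$$\mathrm{copy}(\kappa;x,y)=\bigwedge_b\Big(\big(x_b\to\widetilde\Box(\kappa\to y_b)\big)\wedge\big(\neg x_b\to\widetilde\Box(\kappa\to\neg y_b)\big)\Big).$$

This says that every minimal accessible $\kappa$-world holds in $y$ the current content of $x$.

Let $\theta$ say that the six atoms for main worlds and probes are mutually exclusive, and that an $\mathsf m_\epsilon$-world satisfies the following.

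1. The equations $a_k=f_k(a)$ hold. The letter $\sigma$ is legal for $a,\sigma_1,\dots,\sigma_4$ and does not contain the rejecting state.
2. If $a<E^2-1$, then $a^+=a+1$, $\mathrm{copy}(\mathsf m_{1-\epsilon};a^+,a)$ and $\widetilde\Diamond\mathsf m_{1-\epsilon}$ hold. If $a+1$ is the position of a universal bit, then $\widetilde\Diamond(\mathsf m_{1-\epsilon}\wedge\sigma=v)$ holds for both bits $v$.
3. If $a>0$, then $\mathrm{copy}(\mathsf r_k;a_k\sigma_k,a\sigma)$ and $\widetilde\Diamond\mathsf r_k$ hold for each $k$. If $a=0$, then $\widetilde\Box\neg\mathsf r$ holds.
4. $\widetilde\Box\bigvee_jg_j$ holds, and so does $\widetilde\Box(g_j\to\mathsf r)$ for each $j\notin I(a,\sigma)$.

Let $\theta$ also say that a probe satisfies:

5. $\neg(g_j\leadsto\bot)$, for each $j\in J(a,\sigma)$.

The formula $\Phi=\mathsf m_0\wedge(a=0)\wedge\theta\wedge\Box\theta$ belongs to $\widetilde{\mathcal L}^{\leadsto}$ and can be built in polynomial time. We show that it is satisfiable exactly when the input is accepted. Write $I(w)$ and $J(w)$ for the sets given by the registers $a,\sigma$ at $w$.

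*Suppose that $\Phi$ holds at $w_0$.* By transitivity, $\theta$ holds at every world reachable from $w_0$. Let $w$ be such a main world, and let $y\in R(w)$ be a probe with the same position. We claim that they have the same letter.

By clause 3, the probes that are minimal in $R(w)$ have smaller positions than $w$. So $y$ is not minimal, and there is $z\in\min_\prec R(w)$ with $z\prec y$. The world $z$ satisfies $g_j$ for some $j\in I(w)$. This follows from clause 5 with $j=*$ if $z$ is a probe, and from clause 4 otherwise. If the letters of $w$ and $y$ differed, (3) would give $j\in J(y)$. Clause 5 would then make $y$ a minimal $g_j$-world, contradicting $z\prec y$. This proves the claim.

Following the successors required by clause 2 gives a tree that includes both choices at each universal bit. On any branch $w_0,w_1,\dots$, the probes required at $w_a$ are accessible from all earlier worlds. By the claim, for $a>0$ the register $\sigma_k$ at $w_a$ contains the letter of $w_{f_k(a)}$. By clause 1, the branch spells a computation that does not reject. Hence the input is accepted.

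*Suppose that the input is accepted.* Take the finite tree of a winning strategy, with one main world for each non-empty prefix of a play. Fill its registers with the intended values, and mark it $\mathsf m_0$ or $\mathsf m_1$ according to the parity of its position. Give each main world with $a>0$ four probe children, of kinds $\mathsf r_1,\dots,\mathsf r_4$. These carry the positions $f_k(a)$ and the letters found there on that branch. Among the atoms $g_j$, main worlds satisfy only $g_*$, and a probe $y$ satisfies those with $j\in J(y)$.

For each main world or probe $y$, and each proper ancestor $w$ of the parent of $y$, add a new leaf $b(w,y)$ as a child of $w$. It is neither a main world nor a probe. It satisfies exactly one $g_j$, where $j\in I(w)$ and, if $y$ is a probe, $j\notin J(y)$. Such a $j$ exists by (3), because probes carry the true letters.

Let $R$ be the reflexive descendant relation. This gives an S4-frame, and hence an $L_i$-frame. For each $y$, form the chain

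$$b(w_0,y)\prec b(w_1,y)\prec\dots\prec y,$$

where $w_0,w_1,\dots$ are the relevant ancestors, starting at the root. These chains are disjoint. Let $\prec$ be their union.

For a main world $w$, the chain of $y$ meets $R(w)$ only if $y\in R(w)$. Its least member in $R(w)$ is then $y$ if $y$ is $w$ or a child of $w$, and $b(w,y)$ otherwise. So $\min_\prec R(w)$ consists exactly of $w$ and its children, and clauses 1–4 hold. Below a probe $y$ lie only the leaves $b(w,y)$, none of which satisfies a $g_j$ with $j\in J(y)$. This gives clause 5. Thus $\Phi$ holds at the root. □
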